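# Blending Search and Obfuscation in Private Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case Private Sequential Learning model of Tsitsiklis, Xu and Xu when the true value lies in $[0,1)^d$ and the queries are hyperplanes. On the line, the queries that hide the true value cannot also be used to find it. We ask whether this remains so for $d\ge 2$, and show that it does not. Let $\epsilon$ and $\delta$ be the accuracies of the learner and the adversary, let $L$ be the privacy level, and let $K=L\delta^{d-1}$. For small $\epsilon$, privacy costs at most $\max\{K,\,2K-\log(1/\delta)\}+2d+6$ queries beyond $d\log(1/\epsilon)$, whereas the known strategies pay about $2dL^{1/d}$. We prove a matching lower bound for arbitrary hyperplane queries. It is tight up to a constant factor for cover-number privacy, and up to an additive $O(\log(K+2))$ for its probabilistic counterpart. In the plane, we show that the saving disappears once $L$ exceeds $\log(1/\epsilon)$ by a logarithmic factor. For very large $L$ and small $\delta$, the query complexity is asymptotic to $((d+1)!\,L)^{1/d}$.

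## 1. Introduction

A decision maker who searches under observation has two tasks. She must find what she is looking for, and she must leave an observer with several plausible accounts of what she found. The cost of privacy depends on whether one action can serve both tasks.

Tsitsiklis, Xu and Xu (2018), henceforth TXX, introduced a model in which this can be made precise. A learner locates a true value $v^*\in[0,1)$ to accuracy $\epsilon$ by sequential comparisons. An adversary sees the queries but not the responses. The learner is private if the values consistent with her queries cannot be covered by fewer than $L$ intervals of length $\delta$. The strategy of TXX spends $2L$ queries on $L$ tiny "guesses" and then performs a bisection search. Their lower bound shows that the two kinds of queries cannot be *blended*.

For a true value in $[0,1)^d$ and hyperplane queries, TXX build a grid of guesses with $2dL^{1/d}$ queries. They leave open whether there is a meaningful lower bound beyond $d\log(1/\epsilon)$. The obstacle to blending on the line, however, is that a query close to $v^*$ is far from everything else. A hyperplane can pass close to $v^*$ and also cross a distant part of the cube. Can the search itself build the guesses? If so, how many can it build, and what remains of the price of privacy?

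### 1.1. A Motivating Example

Consider a consumer with an unknown ideal vector of product features. Shown two products, she can tell which is closer to her ideal. This reveals the side of their perpendicular bisector on which the ideal lies. The platform sees the pairs that she examines, but not her preferences. Her queries are thus hyperplanes, with no reason to be parallel to the axes. Many different pairs are equally informative to her, and we ask whether her freedom to choose among them is enough to protect her.

### 1.2. Preview of the Main Results

Call the optimal number of queries minus $d\log(1/\epsilon)$ the *price of privacy*. Fix $d\ge2$.

1. For small $\epsilon$, the price is governed by $K=L\delta^{d-1}$. The learner pays for $\lceil K\rceil$ thin slabs, and her search cuts each slab into up to $\delta^{1-d}$ guesses at no further cost. In particular, the price is at most $2d+8$ when $K\le1$, however large $L$ is. We show that paying for the slabs is unavoidable.
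2. In the plane, the price has order $K$, up to an additive constant, when $L\le\frac1{12}\log(1/\epsilon)$. It has order $\sqrt L$ when $L\ge C\log(1/\epsilon)\log(1/\delta)$.
3. When $\log(1/\epsilon)\ll L^{1/d}\ll1/\delta$, the price is asymptotic to $((d+1)!\,L)^{1/d}$. This expression equals $2L$ on the line and $\sqrt{6L}$ in the plane.

### 1.3. Related Work

The closest work is that of Xu, Xu and Yang (2021). On the line, they show that the price is $\max\{L,\,2L-\log(1/\delta)\}$ up to an additive constant. For *axis-parallel* queries in dimension $d$, they show that it is approximately $d\max\{L^{1/d},\,2L^{1/d}-\log(1/\delta)\}$, and they note that their lower bounds do not extend to general half-spaces. Our results show that this formula fails for general half-spaces. Our strategy borrows guesses and fictitious searches from TXX. Its first phase adapts the idea of Xu, Xu and Yang of placing guesses along a bisection.

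Xu (2018) studies the Bayesian formulation, in which the cost of privacy is multiplicative. His extension to hyperplane queries rests on the fact that a hyperplane meets $O(\delta^{1-d})$ cubes of a $\delta$-grid. The same fact is the source of our parameter $K$. Bayesian lower bounds do not apply to the worst-case formulation considered here.

The arrangement used in our third result is not new. It is dual to a solution of the orchard problem (Burr, Grünbaum and Sloane 1974, Green and Tao 2013, and, in higher dimensions, Lin and Swanepoel 2020). Füredi and Palásti (1984) used the planar version to produce many triangular cells.

### 1.4. Organization

Sections 2 and 3 give the model and the privacy definitions. Section 4 states the results, and Section 5 describes some simple strategies. Sections 6 and 7 prove the upper and lower bounds of the main theorem. Section 8 treats the plane, and Section 9 concludes. The Appendix treats large privacy levels.

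## 2. The Model

We use the model of TXX (Appendix C). The true value $v^*$ lies in $Q=[0,1)^d$. A *query* is a closed half-space, and the response indicates whether it contains $v^*$.

A *learner strategy* of length $N$ has a random seed, uniform on a finite set. Each query is a function of the seed and the earlier responses. So is the final estimate $\hat x$. The strategy is *accurate* if $\|\hat x-v^*\|_\infty\le\epsilon/2$ for every true value and every seed. The adversary knows the strategy and sees the query sequence $\bar q$, but sees neither the seed nor the responses.

Given $\bar q$, the *$k$-cell* of $x\in Q$ is the convex set of points of $Q$ that answer the first $k$ queries as $x$ does. A cell is *small* if its $\ell_\infty$ diameter is at most $\epsilon$.

Throughout, $d\ge2$, $L\ge2$ is an integer, and $2\epsilon<\delta\le L^{-1/d}$. We write
$$T=\log(1/\epsilon),\qquad D=\log(1/\delta),\qquad K=L\delta^{d-1},$$
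so that $K\le1/\delta$. Logarithms are to base 2 and are not rounded. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Distances are Euclidean unless stated otherwise. A *$\delta$-cube* is a closed axis-parallel cube of edge $\delta$.

## 3. Private and Secure Learner Strategies

The *information set* $\mathcal I(\bar q)$ consists of the true values that produce $\bar q$ with positive probability. The *cover number* $C_\delta(A)$ is the least number of $\delta$-cubes that cover $A$.

**Definition 3.1 (TXX).** An accurate strategy is *private* if $C_\delta(\mathcal I(\bar q))\ge L$ for every sequence $\bar q$ that it can produce. It is *secure* if, for every such $\bar q$, no randomized estimate $\hat x^a$ satisfies
$$\mathbb P\big(\|\hat x^a-x\|_\infty\le\delta/2\big)>1/L\qquad\text{for all }x\in\mathcal I(\bar q).$$

TXX prove that these notions agree on the line. Their proof uses the order of the line, so we keep track of both.

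A *fractional cover* of $A$ is a measure that gives mass at least one to every $\delta$-cube centered at a point of $A$. Let $F_\delta(A)$ be the infimum of the total masses of fractional covers. Then $F_\delta$ is subadditive and $F_\delta\le C_\delta$. Call a set of points *separated* if their pairwise $\ell_\infty$ distances exceed $\delta$.

**Lemma 3.2.** *A secure strategy has $F_\delta(\mathcal I(\bar q))\ge L$ for every possible $\bar q$, and is therefore private. An accurate strategy is secure if every such $\mathcal I(\bar q)$ contains $L$ separated points.*

*Proof.* A fractional cover of mass less than $L$, once normalized, is the law of an estimate that violates security. The $\delta$-cubes centered at $L$ separated points are disjoint, so one of them contains $\hat x^a$ with probability at most $1/L$. ∎

## 4. Main Results

Let $N^*$ and $N^*_{\rm sec}$ be the least lengths of a private and of a secure strategy. Define the prices
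$$P=N^*-dT,\qquad P_{\rm sec}=N^*_{\rm sec}-dT.$$
Accuracy alone requires $dT$ queries, so $0\le P\le P_{\rm sec}$.

**Theorem 4.1 (The Price of Privacy with Blending).** *Let $\Pi=\max\{K,\,2K-D\}$.*

*(a) If*
$$T\ge 6d\,\big(L\lceil K\rceil^{d-2}\big)^{1/(d-1)},\tag{1}$$
*then $P\le P_{\rm sec}\le\Pi+2d+6$.*

*(b) If $T\ge6D$, then*
$$P_{\rm sec}\ge\Pi-C\log(K+2)\qquad\text{and}\qquad P\ge cK-C.$$
*If moreover $d\le3$, then $P\ge\Pi-C\log(K+2)-CK^2\delta$.*

When $K\ge1$, condition (1) implies $T\ge 6/\delta\ge 6D$. When $K<1$, the conclusions of (b) are trivial. Thus both parts apply under (1). The quantity $\Pi$ is the one-dimensional price with $L$ replaced by $L\delta^{d-1}$. The error term $K^2\delta$ is $o(K)$ whenever $L\delta^d\to0$.

**Corollary 4.2.**

1. *If $L\le\min\{1/\delta,\,T/(6d)\}^{d-1}$, then $N^*\le d\log(1/\epsilon)+2d+8$.*
2. *If $\delta=L^{-1/d}$ and (1) holds, then $P_{\rm sec}=2L^{1/d}+O(\log L)$ and $P\ge cL^{1/d}-C$.*

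By the first part, no lower bound $d\log(1/\epsilon)+f(L)$ with unbounded $f$ can hold throughout the regime of TXX. By the second, their order $L^{1/d}$ is right at the largest value of $\delta$, but their leading constant $2d$ can be reduced to $2$.

Condition (1) says that the search is long enough to build the guesses. In the plane it is necessary up to a factor of order $D$.

**Theorem 4.3 (A Threshold in the Plane).** *Let $d=2$.*

1. *If $L\le T/12$, then $cK-C\le P\le2K+10$.*
2. *If $L\ge CTD$, then $c\sqrt L\le P\le4\sqrt L+6$.*

For example, take $\delta=1/L$. The price is at most $12$ as long as $L\le T/12$, and it has order $\sqrt L$ once $L\ge CT\log L$.

**Theorem 4.4 (Large Privacy Levels).** *Fix $d$ and suppose that $3\epsilon\le\delta$. If $L\to\infty$ with $L\delta^d\to0$ and $T=o(L^{1/d})$, then $N^*$ and $N^*_{\rm sec}$ are both*
$$(1+o(1))\,\big((d+1)!\,L\big)^{1/d}.$$

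## 5. Examples of Learner Strategies

Let $m=\lceil1/\delta\rceil$, and choose $\delta_+\in(\delta,2\delta]$ with $(m-1)\delta_+<1$. Put $z_i=i\delta_+$ for $0\le i<m$, and $z_m=1$.

**Strategy 1: Bisection.** Bisecting each coordinate takes $d\lceil T\rceil$ queries. The last queries reveal the true value.

**Strategy 2: Fixed guesses.** The following is the principle behind the Opportunistic Bisection strategy of TXX.

**Lemma 5.1.** *If $n$ fixed queries place each of $L$ separated points in a small cell, then $N^*_{\rm sec}\le n+d\lceil T\rceil$.*

*Proof.* Submit the $n$ queries. If the cell of $v^*$ is not small, run Strategy 1. Otherwise $v^*$ has been found, so run Strategy 1 with random bits in place of the responses. Each of the $L$ points can produce every possible sequence, and Lemma 3.2 applies. ∎

The hyperplanes $x_a=z_t\pm\epsilon/2$, for $a\le d$ and $0\le t<\lceil L^{1/d}\rceil$, give
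$$P_{\rm sec}\le2d\lceil L^{1/d}\rceil+d.\tag{2}$$

**Strategy 3: Pivoting.** In the plane, spend one query to cut a very thin strip off the bottom of the square. Through any point of the bottom edge there is a line that halves the area of the current cell. The learner can therefore run a search at full speed while choosing where each line crosses the strip. Two nearby crossings enclose a guess. After $2L$ halvings she has made $L$ guesses, and only the first query has been wasted. The next section develops this idea.

## 6. Proof of the Upper Bound: Blended Bisection Strategy

We prove Theorem 4.1(a). Pivoting produces cells of irregular shape, so we first show that only their volume matters.

**Lemma 6.1.** *Let $Z\subset Q$ be convex with volume at most $V$, where $4d\epsilon\le V\le2$. A true value known to lie in $Z$ can be estimated accurately with at most $\log(V/\epsilon^d)+2d+1$ queries.*

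*Proof.* Add the segments $[-\epsilon,\epsilon]e_a$ to $Z$ one at a time. By convexity, the $a$th addition increases the volume by at most $2\epsilon(1+2\epsilon)^{a-1}$. Hence
$$\operatorname{vol}(Z+[-\epsilon,\epsilon]^d)\le V+(1+2\epsilon)^d-1\le V+4d\epsilon\le2V.$$
So $Z$ meets $M\le2V/\epsilon^d$ half-open cubes of the $\epsilon$-grid.

For any positive probabilities $p_i$ on an ordered set, there is a comparison search that finds item $i$ with at most $\log(1/p_i)+2$ comparisons (Gilbert and Moore 1959). Put the uniform distribution on the $M$ cubes. Find the coordinates of the true cube in turn, using the conditional distribution of each coordinate given the earlier ones. The total is at most $\log M+2d$. ∎

Set
$$\kappa=\lceil K\rceil,\qquad h=\big\lceil(L/\kappa)^{1/(d-1)}\big\rceil,\qquad g=2(d-1)\kappa h.$$
Then $\kappa\le\min\{m,L\}$ and $h\le m$.

*Level $i$* is the hyperplane $x_d=z_i$. The levels divide $Q$ into $m$ *layers* $\{z_i\le x_d<z_{i+1}\}$, each of thickness at most $\delta_+$. *Slab $i$* is $\{x\in Q:z_i\le x_d<z_i+\eta\}$. Here $\eta\le\epsilon$ is smaller than the thickness of every layer, and will be restricted further below. To *probe* level $i$ is to submit the queries $x_d\ge z_i$ and $x_d\ge z_i+\eta$.

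We first define a deterministic *script* with two phases.

*Phase 1: Opportunistic Slabs.* Probe level $0$. Maintain a block of $n$ consecutive layers that contains $v^*$, and a budget of $b$ further probes. Initially $n=m$ and $b=\kappa-1$. While $b\ge1$ and $n\ge2b$, probe a middle level of the block and keep the part containing $v^*$. This preserves the inequality $n\ge b+1$. If the loop stops with $b\ge1$, then $b+1\le n<2b$. In that case probe a fixed list of $b$ interior levels of the block that includes every second one.

Exactly $\kappa$ distinct levels are probed. Each, apart from level $0$, is interior to the block at the time it is selected. Therefore:

> (∗) If a run of the script probes level $i$, then the run for any true value in slab $i$ makes the same queries up to and including that probe.

Let $B_0$ be the part of $Q$ containing $v^*$ after $Q$ is cut at the probed levels. It consists of at most $\max\{2,\lceil m2^{1-\kappa}\rceil\}$ layers. Since $m\delta_+<2$,
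$$\operatorname{vol}(B_0)\le8\max\{\delta,2^{-\kappa}\}.$$

*Phase 2: Blended Search.* List the $g$ flats
$$\{x_d=z_i,\ x_a=z_t\pm\epsilon/4\},\qquad i\text{ probed},\quad 1\le a<d,\quad 0\le t<h.$$
The $j$th query is a hyperplane that contains the $j$th flat and halves the volume of $B_{j-1}$. Such a hyperplane exists by continuity, because a half-turn about the flat exchanges the two sides. Let $B_j$ be the half containing $v^*$. Then
$$\operatorname{vol}(B_g)\le V:=2^{3-g}\max\{\delta,2^{-\kappa}\}.$$

These hyperplanes meet the interior of $B_0$, and the probed levels do not. So each has an equation of the form
$$x_a=z_t\pm\epsilon/4+\lambda(x_d-z_i).\tag{3}$$
Only finitely many slopes $\lambda$ occur over all runs, and they do not depend on $\eta$. We choose $\eta$ so that $\eta|\lambda|\le\epsilon/4$ for all of them.

Since $h\le2(L/\kappa)^{1/(d-1)}$, condition (1) gives $T\ge3d\kappa h\ge g+\kappa+\log d$. Hence $4d\epsilon\le V\le2$.

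We can now define the Blended Bisection strategy. The learner follows the script unless a probe shows that $v^*$ lies in the probed slab. If this happens, she picks uniformly among the runs of the script that agree with her queries so far, and submits the rest of that run. In both cases she submits a complete run $\bar r$. Her cell then lies in $B_g$ or in a slab, so its volume is at most $V$.

*Phase 3: Local Search.* For each cell of $\bar r$ with volume at most $V$, fix a search as in Lemma 6.1, padded to a common length. Let $\mathcal F(\bar r)$ be the finite set of all sequences that these searches can produce. If the learner's cell is not small, she runs its search. If it is small, she submits a uniformly random member of $\mathcal F(\bar r)$.

A finite uniform seed suffices for all these choices.

**Proposition 6.2.** *Blended Bisection is secure and uses at most $dT+\Pi+2d+6$ queries.*

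*Proof.* The strategy is accurate, since the learner either has a small cell or searches it. Its length is at most
$$2\kappa+g+\log(V/\epsilon^d)+2d+1=dT+\max\{\kappa,\,2\kappa-D\}+2d+4,$$
which is at most $dT+\Pi+2d+6$.

Consider a possible query sequence, consisting of a run $\bar r$ and a member of $\mathcal F(\bar r)$. Take the points
$$p=(z_{t_1},\dots,z_{t_{d-1}},z_i),\qquad 0\le t_a<h,\quad i\text{ probed in }\bar r.$$
They are separated, and there are $\kappa h^{d-1}\ge L$ of them.

Suppose that $v^*=p$. By (∗), the learner follows $\bar r$ until level $i$ is probed. She then completes $\bar r$ with positive probability. By (3) and the choice of $\eta$, her cell lies in slab $i$ and satisfies $|x_a-z_{t_a}|\le\epsilon/2$ for every $a<d$. It is therefore small, and she submits the given member of $\mathcal F(\bar r)$ with positive probability. So every $p$ lies in the information set, and Lemma 3.2 applies. ∎

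## 7. Proof of the Lower Bound

We prove Theorem 4.1(b). The main point is that an alternative value must remain findable at all times. Its cell must therefore shrink as fast as a cell under bisection. After a short time, almost all alternatives are confined between nearly coincident hyperplanes, and we show that such pairs are costly.

### 7.1. Information Sets

Fix an accurate strategy of length $N$, and let $s=N-dT\ge0$.

**Lemma 7.1.** *If $x\in\mathcal I(\bar q)$ and $k\le N$, then the $k$-cell of $x$ can be covered by $2^{N-k}$ cubes of edge $\epsilon$. In particular, its volume is at most $2^{s-k}$.*

*Proof.* Fix a seed with which $x$ produces $\bar q$. By induction, every point of the $k$-cell produces the same first $k$ queries and responses under that seed. At most $2^{N-k}$ estimates can follow. ∎

Now fix a seed. Let $Z_0=Q$, and let $Z_j$ be the part of larger volume when $Z_{j-1}$ is cut by the $j$th query. Let $\rho_j=\operatorname{vol}(Z_j)/\operatorname{vol}(Z_{j-1})\ge1/2$. Since $\operatorname{vol}(Z_N)\le\epsilon^d$,
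$$\operatorname{vol}(Z_j)\ge2^{-j},\qquad\sum_{j=1}^N\log(2\rho_j)\le s.\tag{4}$$
From now on we use only the resulting query sequence. Its information set is denoted by $\mathcal I$, and it contains $Z_N$.

The *walls* are the $2d$ facet hyperplanes of $Q$, followed by the query hyperplanes in order, counted with repetition. Write wall $H_j$ as $\{\ell_j=0\}$, where $\ell_j$ is affine with unit gradient. Its sign may be chosen freely. The *gap* between two walls is
$$\operatorname{gap}(i,j)=\min_\pm\ \sup_Q|\ell_i\pm\ell_j|.$$
Two facets have gap at least $1$. A *plank* of half-width $w$ is a set $\{x\in Q:|\ell_j(x)|\le w\}$.

### 7.2. Three Geometric Lemmas

We will often use the fact that a rectangular box with edges $a_1,\dots,a_d$, in any orientation, has cover number at most $C\prod_i(1+a_i/\delta)$.

**Lemma 7.2.** *Let $f$ be affine on a bounded convex set $Z$, with $f\ge-a$ and $\sup f\ge b$, where $a\ge0$ and $b>0$. Then $\operatorname{vol}(Z\cap\{f>0\})\ge(b/(a+b))^d\operatorname{vol}(Z)$.*

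*Proof.* Shrink $\bar Z$ toward a maximizer of $f$ by any ratio less than $b/(a+b)$. The image lies in $\bar Z\cap\{f>0\}$. ∎

**Lemma 7.3.** *If $\operatorname{gap}(i,j)\ge\sigma>0$, then $\{x\in Q:|\ell_i|\le r,\ |\ell_j|\le r\}$ lies in a box with edges $Cr,\ Cr/\sigma,\ C,\dots,C$.*

*Proof.* If $r\ge\sigma/4$, the constraint $|\ell_i|\le r$ suffices. Otherwise, assume that the set is nonempty and choose signs so that $\langle\nabla\ell_i,\nabla\ell_j\rangle\ge0$. The functions $\ell_i+\ell_j$ and $\ell_i-\ell_j$ have orthogonal gradients and are at most $2r$ in absolute value on the set. The first gradient has norm at least $\sqrt2$. The second has norm at least $(\sigma-2r)/\sqrt d\ge\sigma/(2\sqrt d)$. ∎

**Lemma 7.4.** *A plank $S$ of half-width $w\le\delta/4$ satisfies $C_\delta(S)\le C\delta^{1-d}$ and*
$$F_\delta(S)\le(1+C\delta+Cw/\delta)\,\delta^{1-d}.$$
*If $d\le3$, the last bound also holds for $C_\delta(S)$.*

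*Proof.* The first bound follows from the box estimate. Let $H$ be the central hyperplane of the plank, and let $\delta'=\delta-2w$. Let $\alpha$ be the $(d-1)$-volume of the central section of the unit cube parallel to $H$. By Brunn's theorem, no parallel section is larger. So $H\cap[-\delta,1+\delta]^d$ has $(d-1)$-volume at most $\alpha(1+2\delta)^{d-1}$.

Take the volume measure on this section, divided by $\alpha\delta'^{\,d-1}$. The $\delta$-cube centered at $x\in S$ contains the $\delta'$-cube centered at the projection of $x$ onto $H$. The measure is therefore a fractional cover, with mass at most $((1+2\delta)/\delta')^{d-1}$.

For $d\le3$, the central section of a $\delta'$-cube is a segment, a parallelogram or a centrally symmetric hexagon. Its translates tile $H$. The tiles that meet the projection of $S$ lie in $[-\delta,1+\delta]^d$, so their number obeys the same bound. The $\delta$-cubes with the same centers cover $S$. ∎

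### 7.3. Completing the Proof of the Lower Bound

We may assume that $K$ exceeds a large constant, since otherwise the claims follow from $s\ge0$. Then $\delta\le1/K$ is small and $D$ is large. We may also assume that $s\le2K\le2/\delta$. There are two cases.

**Proposition 7.5.** *If $s\le D$, then $F_\delta(\mathcal I)\le(s+C)\delta^{1-d}$. The same bound holds for $C_\delta(\mathcal I)$ if $d\le3$. For every $d$, $C_\delta(\mathcal I)\le C(s+1)\delta^{1-d}$.*

*Proof.* Let $k=\lceil(2d+7)D\rceil$, which is at most $N$ because $T\ge6D$. Consider only the facets and the first $k$ queries. By Lemma 7.1, every $k$-cell that meets $\mathcal I$ has volume at most
$$v:=2^{-k}/\delta\le\delta^{2d+6}.$$
Let $E$ be the set of points of $Q$ within $2\delta$ of the intersection of two nonparallel walls. Then $C_\delta(E)\le Ck^2\delta^{2-d}\le C\delta^{1-d}$.

*Step 1. Every $x\in\mathcal I\setminus E$ is within $\sigma:=Cv\delta^{-d}$ of two walls whose gap is at most $\sigma$.*

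Let $Z$ be the $k$-cell of $x$. Choose signs so that $\bar Z=\{\ell_j\ge0\text{ for all }j\}$. Let $H_a$ and $H_b$ be the nearest and second nearest walls to $x$. We have $\ell_a(x)\le\delta$, since $Z$ is too small to contain a ball of radius $\delta$.

Let $x'$ be the projection of $x$ onto $H_a$, and let $\Delta$ be the ball of radius $\delta$ about $x'$ within $H_a$. Every $\ell_j(x')$ is at least $\ell_j(x)-\ell_a(x)\ge0$. Since $x\notin E$, no wall that is not parallel to $H_a$ meets $\Delta$. Hence $\Delta\subset\bar Z$.

Let $t=\min\{\ell_b(x),\delta\}$. The point $x+t\nabla\ell_a$ also lies in $\bar Z$. The cone over $\Delta$ with this apex gives $ct\delta^{d-1}\le v$. Thus $t<\delta$, and $\ell_b(x)=t\le Cv\delta^{1-d}$.

Now $\ell_b$ is nonnegative on $\Delta$ and at most $2t$ at its center. The component of $\nabla\ell_b$ parallel to $H_a$ therefore has norm at most $2t/\delta$. So $\|\nabla\ell_a\pm\nabla\ell_b\|\le3t/\delta$ for one choice of sign. It follows that $\operatorname{gap}(a,b)\le Ct/\delta\le\sigma$.

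*Step 2. The cost of nearly coincident walls.*

Let $J$ be the set of queries $j\le k$ that have gap at most $\sigma$ with an earlier wall. We have $\sigma\le\delta^2<1$, so the two walls in Step 1 are not both facets. Hence $\mathcal I\setminus E$ is covered by the planks of half-width $\sigma$ about the walls in $J$.

For $j\in J$, the cell $Z_{j-1}$ lies on one side of the earlier wall. We can therefore choose the sign so that $\ell_j\ge-\sigma$ on $Z_{j-1}$. Call $j$ *aligned* if $\ell_j\le\sigma/\delta$ on $Z_{j-1}$.

If $j$ is not aligned, Lemma 7.2 gives $\rho_j\ge(1+\delta)^{-d}$, so $\log(2\rho_j)\ge1-2d\delta$. By (4), there are at most $s+2d\delta k\le s+C$ such queries.

Suppose that two aligned queries had gap at least $\delta^2$. Applying Lemma 7.3 with $r=\sigma/\delta$ would give
$$2^{-k}\le\operatorname{vol}(Z_k)\le C\sigma^2\delta^{-4}\le C2^{-2k}\delta^{-2d-6}\le C\delta\,2^{-k},$$
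which is impossible for small $\delta$. So the planks of all aligned queries lie in one plank of half-width $2\delta^2$.

Thus $\mathcal I\setminus E$ is covered by at most $s+C$ planks of half-width $2\delta^2$. Apply Lemma 7.4, and note that $s\delta\le2$. ∎

**Proposition 7.6.** *If $D<s\le2/\delta$, then*
$$F_\delta(\mathcal I)\le\Big(\frac{s+D}2+C\log s\Big)\delta^{1-d}.$$
*If $d\le3$, the same bound holds for $C_\delta(\mathcal I)$ with $Cs^2\delta$ added inside the parentheses. For every $d$, $C_\delta(\mathcal I)\le Cs\,\delta^{1-d}$.*

*Proof.* Let $k=\lceil s+D+4d\log s\rceil$. Again $k\le N$, because $T\ge6D$ and $\log s\le D+1$. Consider the first $n=k+2d\le Cs$ walls. They form at most $Cn^d$ cells of positive volume. By Lemma 7.1, the $k$-cells that meet $\mathcal I$ have total volume at most $C\delta s^{-3d}$.

Let $r=\delta/s^3$, and let $E$ be the set of points of $\mathcal I$ that are within $r$ of at most one wall. The cell of such a point contains an open half-ball of radius $r$ centered at it. Take a maximal subset of $E$ with pairwise distances greater than $2r$. Its half-balls are disjoint, so it has at most $C\delta s^{-3d}/r^d=C\delta^{1-d}$ points. Hence $C_\delta(E)\le C\delta^{1-d}$.

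Every point of $\mathcal I\setminus E$ lies in at least two of the $n$ planks of half-width $r$. This gives the last assertion. It also shows that half the sum of fractional covers of these planks is a fractional cover of $\mathcal I\setminus E$. Since $n\delta\le C$, Lemma 7.4 yields $F_\delta(\mathcal I)\le(n/2+C)\delta^{1-d}$.

Now let $d\le3$, and call two walls *close* if their gap is less than $\delta/s$. By Lemma 7.3, the planks of two walls that are not close intersect in a set of cover number at most $C(\delta^{2-d}+s^{-2}\delta^{1-d})$. All such pairs together contribute at most $C(s^2\delta+1)\delta^{1-d}$.

Take a maximal matching of close pairs, and select one wall from each matched pair. Every close pair contains a matched wall. So the remaining points lie in at most $n/2$ planks of half-width $2\delta/s$ about the selected walls. By Lemma 7.4, these contribute at most $(n/2+C)\delta^{1-d}$. ∎

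A secure strategy has $F_\delta(\mathcal I)\ge L=K\delta^{1-d}$.

- If $s\le D$, Proposition 7.5 gives $K\le s+C$. Then also $2K-D\le s+C$.
- If $s>D$, Proposition 7.6 gives $2K-D\le s+C\log s$. Then also $K\le s+C\log s$.

Since $s\le2K$, both cases give $s\ge\Pi-C\log(K+2)$. For a private strategy, the same argument with the bounds on $C_\delta(\mathcal I)$ gives the other two claims. This completes the proof of Theorem 4.1. ∎

## 8. Proof of the Threshold in the Plane

Let $d=2$. Part 1 of Theorem 4.3 follows from Theorem 4.1, and the upper bound in part 2 follows from (2). For the lower bound we keep the notation of Section 7.1, and drop the extra assumptions of Section 7.3. We will show that every accurate strategy satisfies
$$C_\delta(\mathcal I)\le C\big((s+D+1)^2+N\log(2N/\delta)\big).\tag{5}$$

### 8.1. Crossings of Search Queries

Call query $j$ *balanced* if $\rho_j\le2/3$. By (4), at most $3s$ queries are not balanced. A balanced line meets the interior of $Z_{j-1}$, so it differs from all earlier walls. Lemma 7.2 also gives:

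> (∗∗) If $j$ is balanced and $\ell_j$ has range $[-a,b]$ on $\bar Z_{j-1}$, then $a,b\ge(a+b)/6$.

Balanced lines may have a quadratic number of crossings. The next lemma shows that these occupy few distinguishable places.

**Lemma 8.1.** *The set of crossings of balanced lines that lie within distance $1$ of $Q$ has cover number at most $CN\log(2N/\delta)$.*

*Proof.* Let $\eta=\delta/N^2$. Order the crossings $p_{ij}$, $i<j$, of nonparallel balanced lines first by $j$ and then by $i$. Call a crossing *new* if no earlier crossing is within $\eta$ of it. Every crossing is within $N^2\eta=\delta$ of a new one.

Fix a balanced $j$. Let $I$ be the set of $i<j$ for which $p_{ij}$ is new and lies within distance $2$ of $Q$. It suffices to prove that $|I|\le C\log(2/\eta)$. We may assume that $|I|\ge2$.

Choose orthonormal coordinates $(u,y)$ in which $H_j$ is $\{y=0\}$ and the origin lies in $Z_{j-1}$. For $i\in I$, the line $H_i$ is the zero set of
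$$f_i=u-t_i+b_iy.$$
Here $|t_i|\le4$, and the numbers $t_i$ are pairwise more than $\eta$ apart.

*Step 1. The slopes are comparable.* Let $i,i'\in I$ with $b_i\ne b_{i'}$. The crossing of $H_i$ and $H_{i'}$ precedes $p_{ij}$ and is within $8(1+|b_i|)/|b_i-b_{i'}|$ of it. This distance exceeds $\eta$. Hence, with $b=\max_{i\in I}(1+|b_i|)$,
$$1+|b_i|\ge\eta b/9\qquad\text{for all }i\in I.$$

*Step 2. The cell is trapped.* Let $B=[-1,1]\times[-1/b,1/b]$, and let $i_1<i_2$ be the first two elements of $I$. We claim that $Z_{i_2-1}\subset(C/\eta)B$.

This is clear if $b\le18/\eta$. Otherwise $|b_i|\ge\eta b/18$ for all $i\in I$, so each $f_i/b_i$ is within $C/(\eta b)$ of $y$ on $Q$. The cell $Z_{i_2-1}$ lies on one side of $H_{i_1}$. Hence one of the functions $\pm f_{i_2}/b_{i_2}$ is at least $-C/(\eta b)$ on it. By (∗∗), $|f_{i_2}/b_{i_2}|\le C/(\eta b)$ on the cell. The same bound follows for $|y|$, which proves the claim.

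*Step 3. Each line makes progress.* Let $\Psi_i=\operatorname{vol}(Z_i+\eta B)$. This sequence is nonincreasing and is always at least $\eta^2\operatorname{vol}(B)$. By Step 2, $\Psi_{i_2-1}\le C\eta^{-2}\operatorname{vol}(B)$.

All but at most one $i\in I$ satisfy $|t_i|>\eta/2$. For such an $i$, the cell $Z_{i-1}$ contains both the origin and a zero of $f_i$. So the range of $f_i$ on $Z_{i-1}$ has length $w\ge\eta/2$. The linear part of $f_i$ has range $[-e,e]$ on $\eta B$, where $e\le2\eta\le4w$.

Change the sign of $f_i$ if necessary so that $f_i\le0$ on $Z_i$. Then $f_i-e\le0$ on $Z_i+\eta B$. On $Z_{i-1}+\eta B$, the function $f_i-e$ has supremum at least $w/6$, by (∗∗), and its range has length at most $9w$. Lemma 7.2 gives $\Psi_i\le(1-54^{-2})\Psi_{i-1}$. From time $i_2$ on, this can happen only $C\log(2/\eta)$ times. ∎

### 8.2. Counting the Small Cells

The next lemma, stated for every $d$, takes care of degenerate cells.

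**Lemma 8.2.** *Let $Z$ be an $N$-cell. There are at least $d+1$ different sets of $d$ walls that have independent normals and meet at a point of $\bar Z$. If $d=2$, there is a cyclic list of at least three different walls in which consecutive walls cross at a point of $\bar Z$.*

*Proof.* Write $\bar Z=\{\ell_j\ge0\text{ for all }j\}$. For $t>0$, the set $\{\ell_j\ge-t\text{ for all }j\}$ is a full-dimensional polytope. Both statements hold for it, with shifted walls. The same wall indices occur along some sequence $t\to0$, and the corresponding vertices converge to points of $\bar Z$. ∎

Call a query $j$ *active* if it is balanced and $j<N-2s-4D-C_0$, where $C_0$ is a constant chosen below. Call all other walls *passive*. There are at most $C(s+D+1)$ passive walls.

We also need a bound on widths. If $Z_j$ has width $w$ in some direction, it meets each $\epsilon$-square in area at most $\sqrt2\,\epsilon w$. By (4) and Lemma 7.1, $2^{-j}\le2^{N-j}\sqrt2\,\epsilon w$. That is,
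$$w\ge\epsilon2^{-s}/\sqrt2.\tag{6}$$

Let $x\in\mathcal I$. Its $N$-cell $Z$ has diameter at most $\sqrt2\,\epsilon<\delta$. Take the cyclic list from Lemma 8.2. If two consecutive walls are both passive or both active, then $x$ is within $\delta$ of their crossing.

Otherwise, some passive wall $\Lambda$ has two active neighbors $i<j$, which cross it at points $p_i,p_j\in\bar Z$. If $H_i$ and $H_j$ cross within $\delta$ of $p_i$, then $x$ is within $2\delta$ of that crossing. If they do not, call $p_j$ a *narrow point* of $\Lambda$.

**Claim 8.3.** *Any two narrow points of $\Lambda$ are within $\delta$ of each other.*

*Proof.* Let $\alpha$ be the sine of the angle between $H_j$ and $\Lambda$. Then $|\ell_j(p_i)|\le\sqrt2\,\epsilon\alpha$. Along $H_i$, the function $\ell_j$ has no zero within $\delta$ of $p_i$. Its slope along $H_i$ is therefore at most $\sqrt2\,\epsilon\alpha/\delta$, and $\operatorname{gap}(i,j)\le C\epsilon\alpha/\delta$.

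Since $Z_{j-1}$ lies on one side of $H_i$, property (∗∗) gives $|\ell_j|\le C\epsilon\alpha/\delta$ on $Z_{j-1}$. By (6), $\alpha\ge c\delta2^{-s}$.

Suppose that $p_j$ and $p_{j'}$, with $j<j'$, are narrow points more than $\delta$ apart. Then
$$\operatorname{gap}(j,j')\ge|\ell_j(p_{j'})|\ge c\delta^22^{-s}.$$
Both $|\ell_j|$ and $|\ell_{j'}|$ are at most $C\epsilon/\delta$ on $Z_{j'}$. By (4) and Lemma 7.3,
$$2^{-j'}\le\operatorname{vol}(Z_{j'})\le C\epsilon^2\delta^{-4}2^s=C\,2^{-N+2s+4D}.$$
For large $C_0$, this contradicts the fact that $j'$ is active. ∎

Every point of $\mathcal I$ is thus within $2\delta$ of a crossing of passive walls, a crossing counted in Lemma 8.1, or a narrow point. This proves (5).

Finally, let the strategy be private, and let $L\ge C_1TD$ for a large constant $C_1$. We may assume that $s\le\sqrt L$. Since $D\ge1/2$, we have $N=2T+s\le2L\le2\delta^{-2}$. So $\log(2N/\delta)\le CD$. Using $D<T$, we obtain from (5) that
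$$L\le C_2(s^2+TD),$$
where $C_2$ does not depend on $C_1$. Taking $C_1\ge2C_2$ gives $s\ge\sqrt{L/(2C_2)}$. This proves Theorem 4.3. ∎

## 9. Conclusions and Future Work

The separation between searching and hiding is a feature of the line. In higher dimensions, a long search can build all the guesses itself. The learner pays only to keep enough of the cube plausible until the guesses are built, and this costs one or two queries for every $\delta^{1-d}$ guesses. As in TXX, the guesses have very small volume, so our strategy gives no guarantee in the Bayesian formulation.

Three gaps remain. In the plane, we do not determine the order of the price for $L$ between $T/12$ and $CTD$. For $d\ge3$, we do not know whether the exponent $d-1$ on $T$ in Corollary 4.2 is best possible. Finally, for cover-number privacy we obtain the leading constant in Theorem 4.1 only when $d\le3$ and $L\delta^d\to0$. For $d\ge4$ the central sections of a cube need not tile their hyperplanes, and privacy and security may have different leading constants.

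## References

Burr SA, Grünbaum B, Sloane NJA (1974) The orchard problem. *Geometriae Dedicata* 2:397–424.

Füredi Z, Palásti I (1984) Arrangements of lines with a large number of triangles. *Proc. Amer. Math. Soc.* 92:561–566.

Gilbert EN, Moore EF (1959) Variable-length binary encodings. *Bell System Tech. J.* 38:933–967.

Green B, Tao T (2013) On sets defining few ordinary lines. *Discrete Comput. Geom.* 50:409–468.

Lin A, Swanepoel K (2020) On sets defining few ordinary hyperplanes. *Discrete Analysis*. arXiv:1808.10849.

Tsitsiklis JN, Xu K, Xu Z (2018) Private sequential learning. *Conference on Learning Theory*; journal version in *Operations Research*. arXiv:1805.02136.

Xu J, Xu K, Yang D (2021) Optimal query complexity for private sequential learning against eavesdropping. *AISTATS*. arXiv:1909.09836.

Xu K (2018) Query complexity of Bayesian private learning. *NeurIPS*. Extended version, arXiv:1911.06903.

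## Appendix. Large Privacy Levels

We prove Theorem 4.4.

**Lower bound.** Take a private strategy of length $N$. Among the $N$-cells that meet $\mathcal I$, choose a maximal family with pairwise disjoint closures. Each of these cells lies in an $\epsilon$-cube, and the concentric $3\epsilon$-cubes cover $\mathcal I$. Since $3\epsilon\le\delta$, the family has at least $L$ members.

By Lemma 8.2, each member accounts for $d+1$ sets of $d$ walls. No set is counted twice, because the closures are disjoint. Hence
$$(d+1)L\le\binom{N+2d}{d},\qquad\text{so}\qquad N\ge\big((d+1)!\,L\big)^{1/d}-2d.$$

**Upper bound.** Let $U$ be the $d$-dimensional space of real trigonometric polynomials with frequencies $d-1,d-3,\dots,1-d$, with the supremum norm. A nonzero $u\in U$ has at most $d-1$ zeros modulo $\pi$, since $e^{i(d-1)\theta}u(\theta)$ is a polynomial of degree at most $d-1$ in $e^{2i\theta}$.

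Let $\psi(\theta)=2\cos\big((d+1)(\theta-\pi/2)\big)$ and $\Theta=\{\pi j/n:0\le j<n\}$. Consider the $n$ hyperplanes
$$H_\theta=\{u\in U:u(\theta)+\psi(\theta)=0\},\qquad\theta\in\Theta.$$
By the bound on zeros, any $d$ of them have independent normals.

Let $S\subset\Theta$ have $d+1$ elements whose sum lies in $\pi\mathbb Z$. Expanding in exponentials gives
$$\prod_{\tau\in S}2\sin(\theta-\tau)=\pm\big(\psi(\theta)+u_S(\theta)\big)\tag{7}$$
for some $u_S\in U$ of norm at most $2^{d+1}+2$. The point $u_S$ lies on $H_\theta$ for every $\theta\in S$. We identify $U$ with $\mathbb R^d$ by a fixed affine map that sends the ball of this radius into the interior of $Q$.

Fix a small $\gamma>0$. Call $S$ *good* if its elements are pairwise at least $\gamma$ apart modulo $\pi$. There are $n^d$ ordered $(d+1)$-tuples from $\Theta$ with sum in $\pi\mathbb Z$. In a uniformly random one, any two entries are independent and uniform, because $d\ge2$. The number of good sets is therefore
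$$\big(1-O(\gamma+1/n)\big)\,\frac{n^d}{(d+1)!}.$$

Let $S\ne S'$ be good, and take $\theta\in S'\setminus S$. At most one element of $S$ is closer than $\gamma/2$ to $\theta$, and it is at least $\pi/n$ away. By (7),
$$|u_S(\theta)-u_{S'}(\theta)|=|u_S(\theta)+\psi(\theta)|\ge c\gamma^d/n.$$

Choose $n=(1+O(\gamma))((d+1)!\,L)^{1/d}$ so that there are at least $L$ good sets. Since $L\delta^d\to0$, we have $n\delta\to0$. The points $u_S$ for good $S$ are thus eventually more than $2\delta$ apart in $\ell_\infty$.

Now translate the hyperplanes by generic, sufficiently small amounts. For each good $S$, its $d+1$ hyperplanes bound an arbitrarily small simplex near $u_S$. An interior point of this simplex lies in a small cell, and these interior points are separated. Lemma 5.1 gives $N^*_{\rm sec}\le n+d\lceil T\rceil$. Since $T=o(L^{1/d})$ and $\gamma$ is arbitrary, the theorem follows. ∎
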